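# The worst-case error of heavy-tailed generators, jointly in the latent and data dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network fed with $N$ independent heavy-tailed variables reproduces the extremal dependence of a $d$-dimensional target only approximately. Girard, Gobet and Pachebat bounded the worst-case error on the stable tail dependence function (stdf) by $C(d)N^{-1/(d-1)}$. We estimate this error from above and below when both $d$ and $N$ vary. It is always at most $(d/\pi)^dN^{-d/(d-1)}$ times a fixed power of $d$, and this is sharp, up to such a power, once $N\ge d^{d^2}$. For smaller $N$, the constant $d/\pi$ is multiplied by an explicit function of $(\log N)/d^2$. We prove this with matching bounds whenever $d$ and $(\log N)/d$ are large. Finally, for $N$ superpolynomial in $d$, the exponent of $N$ moves continuously from $-1/2$ to $-1$ as $(\log N)/d$ grows. The Monte Carlo exponent is optimal exactly when $\log N=o(d)$.

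**Keywords:** Generative modeling, extremes, stable tail dependence function, discrepancy, high dimension

**MSC2020:** 60G70, 68T07, 41A46, 41A63, 11K38

## 1 Introduction

**Statement of the problem.** Financial stress tests and climate risk studies require simulated scenarios in which many variables are large at once. Heavy-tailed generative adversarial networks (HTGANs) produce such scenarios as $\mathcal G(Z)\in\mathbb R^d$, where $\mathcal G$ is a neural network and $Z$ has $N$ independent heavy-tailed coordinates.

Let $\mathcal E(d,N)$ be the uniform error on the stdf made by the best generator on the worst target; see (2.3). The main result of Girard, Gobet and Pachebat [GGP, Theorem 2.12] gives, for fixed $d$ and $N\to\infty$,

$$\mathcal E(d,N)\le (C(d)+o(1))\,N^{-1/(d-1)}. \tag{1.1}$$

A rate in fixed dimension, even an optimal one, does not say how $N$ must grow with $d$. For that, one also needs the constant, the point from which the rate applies, and the behaviour before that point. These are the questions studied here.

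**State of the art.** The bound (1.1) is obtained by quantizing the spectral measure. Approximation by discrete spectral measures was considered earlier in [FMN13], and the convex geometry of stdfs is developed in [Mol08]. Three other lines of work are relevant.

First, a stdf is a mixture of seminorms. By [JLLS23], any sum of seminorms on $\mathbb R^d$ can be reduced to $O(\varepsilon^{-2}d\log(d/\varepsilon)(\log d)^{5/2})$ terms with relative error $\varepsilon$. This gives the Monte Carlo rate $N^{-1/2}$, up to logarithms and powers of $d$. Recent linear-size sparsifiers for other cones [RR26, Fri26] retain the factor $\varepsilon^{-2}$.

Second, for mixtures of the functions $|x\cdot w|$, that is, for zonoids, the optimal rate in fixed dimension is $N^{-1/2-3/(2(d-1))}$ [BLM89, Mat96, Sie23]. We borrow from [Mat96] the scheme of deleting atoms by successive partial colorings.

Third, a stdf is an average of masses of orthants. The discrepancy of orthants and the approximation of general measures on them are studied in [ABN18, MNT20, Wen26, Ull26], in fixed dimension and with unspecified constants. Our use of factorization norms, determinants and Kronecker powers follows [MNT20], where subcubes of $\{0,1\}^d$ are also treated for growing $d$. A covering argument close to that of Lemma B.3 appears in [Ull26, Section 5].

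None of these works determines $\mathcal E(d,N)$. The distinction between asymptotic constants and preasymptotic behaviour is familiar from the linear approximation of Sobolev classes [KSU15].

**Our contributions.** As $d\to\infty$, we obtain the following picture. Each line is both an upper and a lower bound.

| Latent dimension | $\mathcal E(d,N)$ |
|---|---|
| $\log d\ll\log N\ll d$ | $N^{-1/2+o(1)}$ |
| $\log N\sim\beta d$ | $N^{-1+\kappa(\beta)+o(1)}$, with $0<\kappa(\beta)<1/2$ |
| $d\ll\log N\ll d^2$ | $\big((e+o(1))\log N/(\pi d)\big)^d\,N^{-1}$ |
| $\log N\sim\lambda d^2$ | $\big((\Phi(\lambda)+o(1))\,d/\pi\big)^d\,N^{-d/(d-1)}$ |
| $\log N\gg d^2$ | $\big((1+o(1))\,d/\pi\big)^d\,N^{-d/(d-1)}$ |

The function $\Phi$ is explicit, and $\kappa$ is given by a variational formula. For all $d\ge2$ and $N\ge d^{d^2}$, we determine $\mathcal E(d,N)$ up to a fixed power of $d$. The upper bounds use the one-layer networks of [GGP]. The lower bounds hold for ReLU networks of any size that preserve the tail index of the noise.

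**Organization of the paper.** Section 2 sets up the problem and states the results. Section 3 lists what remains open. Appendix A collects the tools, and Appendix B contains the proofs.

**Notations.**

- We write $[n]=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$, and $e_i$ for the canonical basis vectors. Operations and inequalities on vectors act coordinate by coordinate.
- Throughout, $d\ge2$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.
- The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. Their $\ell^r$ norm is the Schatten norm $\|B\|_{S_r}$.

## 2 Reproducing extremal dependence in growing dimension: Theory

### 2.1 Stable tail dependence functions

The stdf of a random vector $X$ with marginal cdfs $F_1,\dots,F_d$ is

$$\ell(x)=\lim_{t\to\infty}t\,\mathbb P\big(1-F_i(X_i)\le x_i/t\ \text{ for some } i\in[d]\big).$$

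Put $K(x,w)=\max_{i\in[d]}x_iw_i$. The stdfs of continuous distributions in a max-domain of attraction are exactly the functions

$$\ell(x)=d\int K(x,\omega)\,\Lambda(\mathrm d\omega), \tag{2.1}$$

where $\Lambda$ is a probability measure on the unit simplex with mean $\mathbf 1/d$ [HF06, Section 6.1]. We denote this class by $\mathcal L_d$. The subclass $\mathcal L_{d,N}$ of stdfs with at most $N$ atoms consists of the functions

$$\ell(x)=\sum_{j\in[N]}K(x,w^{(j)}),\qquad w^{(j)}\ge0,\qquad\sum_{j\in[N]}w^{(j)}=\mathbf 1. \tag{2.2}$$

By homogeneity, it is enough to compare stdfs on $\mathbb X=\{x\ge0:\|x\|_\infty=1\}$. On this set, $1\le\ell\le d$.

### 2.2 Generators with heavy-tailed noise

Let $Z$ have $N$ independent unit Fréchet coordinates. A ReLU network is a composition of maps $y\mapsto\max(Wy+b,0)$.

**Definition 2.1.** A ReLU network $\mathcal G:\mathbb R^N\to\mathbb R^d$ is *tail-preserving* if $\liminf_{t\to\infty}t\,\mathbb P(\mathcal G_i(Z)>t)>0$ for every $i\in[d]$.

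The next statement is a mild extension of [GGP, Propositions 2.10 and 2.11].

**Proposition 2.2.** *The stdfs generated by tail-preserving networks, of any depth and width, are exactly the elements of $\mathcal L_{d,N}$. Each is generated by a one-layer network whose output has a continuous cdf. Conversely, every one-layer network whose output has a continuous cdf is tail-preserving.*

The worst case of the error bounded in [GGP, Theorem 2.12] is therefore

$$\mathcal E(d,N)=\sup_{\ell\in\mathcal L_d}\ \inf_{\ell'\in\mathcal L_{d,N}}\ \sup_{x\in(0,\infty)^d}\frac{|\ell(x)-\ell'(x)|}{\|x\|_\infty}. \tag{2.3}$$

### 2.3 New approximation results

Our first theorem gives the constant in front of the rate.

**Theorem 2.3.** *There is an absolute constant $C$ such that, for every $d\ge2$,*

$$\mathcal E(d,N)\le d^{C}\Big(\frac d\pi\Big)^dN^{-d/(d-1)}\qquad\text{for all }N\ge1,$$

$$\mathcal E(d,N)\ge d^{-C}\Big(\frac d\pi\Big)^dN^{-d/(d-1)}\qquad\text{for all }N\ge d^{d^2}.$$

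To describe smaller latent dimensions, define for $\lambda>0$

$$\Phi(\lambda)=\inf_{a>0}e^{a(\lambda-z(a))},\qquad z(a)=\frac{\log a}{a-1},\qquad z(1)=1. \tag{2.4}$$

This function increases from $0$ to $1$, and $\Phi(\lambda)\sim e\lambda$ as $\lambda\to0$ (Lemma A.4).

**Theorem 2.4.** *Put*

$$\Psi_d(N)=\Big(\frac d\pi\,\Phi\Big(\frac{\log N}{d^2}\Big)\Big)^d\,N^{-d/(d-1)}.$$

*For every $\varepsilon>0$ there is $d_0$ such that, whenever $d\ge d_0$ and $\log N\ge d_0d$,*

$$e^{-\varepsilon d}\,\Psi_d(N)\le\mathcal E(d,N)\le e^{\varepsilon d}\,\Psi_d(N).$$

The range $\log N=O(d)$ is governed by an extremal problem for determinants.

**Definition 2.5.** A *dominance matrix of dimension $p$* is a matrix with entries $\mathbb I\{s^{(i)}\le t^{(j)}\}$, where $s^{(i)},t^{(j)}\in\mathbb R^p$. For $0\le\beta<\infty$, let

$$\kappa(\beta)=\sup\frac{\log|\det B|}{k\log k}.$$

The supremum is over all $p\ge1$, all $k\ge\max(2,e^{\beta p})$, and all invertible $k\times k$ dominance matrices $B$ of dimension $p$. We set $\kappa(\infty)=0$.

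**Theorem 2.6.** *Let $d\to\infty$, and let $N=N(d)$ satisfy $\log N/\log d\to\infty$ and $(\log N)/d\to\beta\in[0,\infty]$. Then*

$$\mathcal E(d,N)=N^{-1+\kappa(\beta)+o(1)}.$$

*The function $\kappa$ is continuous and nonincreasing, and $\kappa(0)=1/2$. Moreover,*

$$0<\kappa(\beta)\le\tfrac12-c\min(1,\beta)\quad(0<\beta<\infty),\qquad \beta\kappa(\beta)=\log\frac{e\beta}{\pi}+o(1)\quad(\beta\to\infty).$$

Passing to subsequences gives a threshold. When $d\to\infty$ and $\log N/\log d\to\infty$, we have $\mathcal E(d,N)=N^{-1/2+o(1)}$ if and only if $\log N=o(d)$.

Since $1\le\ell\le d$ on $\mathbb X$, the three theorems also hold for the relative error $|\ell-\ell'|/\ell$.

## 3 Conclusion

The worst-case error of a heavy-tailed generator changes behaviour twice. Its exponent changes when $\log N$ is of order $d$, and its constant saturates when $\log N$ is of order $d^2$. In particular, no subexponential latent dimension improves on the Monte Carlo exponent.

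We have not tracked powers of $d$, so the results do not determine the error when $N$ is polynomial in $d$. We have no closed form for $\kappa(\beta)$ when $0<\beta<\infty$. Finally, the results concern approximation in the worst case. The hard targets depend on $N$, and training from data is not addressed.

## A Theoretical background

### A.1 Partial colorings

**Theorem A.1** (Lovett and Meka [LM15]). *Let $(y_l)$ be a countable family in $\mathbb R^n$, and let $t_l\ge0$ satisfy $\sum_le^{-t_l^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\chi\cdot y_l|\le t_l\|y_l\|_2$ for all $l$.*

The published statement has finitely many constraints, and coordinates arbitrarily close to $\pm1$. The version above follows by compactness.

### A.2 Factorization norms and triangular matrices

Let $A$ be a matrix, possibly with infinitely many rows. Its norm $\gamma_2(A)$ is the infimum of $\sup_i\|f_i\|\cdot\max_j\|g_j\|$ over all representations $A_{ij}=\langle f_i,g_j\rangle$ in a real Hilbert space. We regard a map $v:\mathbb X\to\mathbb R^n$ as the matrix with rows $v(x)$. Let $T_m=(\mathbb I\{i\le j\})_{i,j\in[m]}$.

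**Theorem A.2.**

1. [MNT20, Theorem 3.1] *If a finite matrix $A$ has $n\ge2$ columns, then $\gamma_2(A)\le C\log n\cdot\max|\det B|^{1/k}$. The maximum is over all $k$ and all $k\times k$ submatrices $B$.*
2. [MNT20, Section 4.1] *One has $\sigma_k(T_m)=\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)^{-1}\ge m/(\pi k)$.*
3. [ACN92] *The Schur multiplier norm of $T_m$, which equals $\gamma_2(T_m)$, is $(1/\pi+o(1))\log m$.*
4. (Macaev; see [GK70, Chapter III]) *For real numbers $s_i,t_j$, entrywise multiplication by $(\mathbb I\{s_i\le t_j\})$ has norm at most $C$ on $S_{4/3}$.*

Item 4 reduces to the usual triangular truncation by ordering the indices and inserting zero rows and columns.

We also use Stein interpolation for Schatten classes (see [Sim05, Chapter 2]). Let $\mathcal T_\zeta$ be a bounded analytic family of linear maps on matrices, for $0\le\operatorname{Re}\zeta\le1$. Suppose its norm on $S_{r_i}$ is at most $M_i$ when $\operatorname{Re}\zeta=i\in\{0,1\}$. Then, for $0<\theta<1$, the map $\mathcal T_\theta$ has norm at most $M_0^{1-\theta}M_1^\theta$ on $S_r$, where $1/r=(1-\theta)/r_0+\theta/r_1$.

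### A.3 Log-concave densities and the function $\Phi$

**Theorem A.3** ([LV07, Lemma 5.5 and Theorem 5.14]). *A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere, and at least $c$ on $[-1/9,1/9]$.*

**Lemma A.4.** *For each $\lambda>0$ there is a unique $a>0$ such that, with $z=z(a)$, the probability density*

$$\varphi(y)=ae^{-(a-1)y},\qquad0\le y\le z,$$

*has mean $\lambda$. The number $a$ depends continuously on $\lambda$, and:*

1. *$0<a\lambda<1$, $\ 0<z-\lambda<1$, and $\Phi(\lambda)=e^{a\lambda-z}/a$.*
2. *$\Phi(\lambda)\le\Phi(\lambda')\le\Phi(\lambda)e^{(\lambda'-\lambda)/\lambda}$ for $\lambda'\ge\lambda$.*
3. *$\Phi(\lambda)\sim e\lambda$ as $\lambda\to0$, and $\exp(-e^{1-\lambda})\le\Phi(\lambda)<1$ for $\lambda\ge1$. In particular, $c\le\Phi(\lambda)/\min(1,\lambda)\le C$.*
4. *The function $\psi(t)=\int_0^te^{-(a-1)y}\,\mathrm dy$ satisfies $e^{-t}\psi(t)\le e^{-z}/a$ for all $t\ge0$.*

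*Proof.* Direct integration gives $\varphi(z)=1$, total mass $1$, and mean $(1-z)/(a-1)$, read as $1/2$ when $a=1$. This mean equals the derivative of

$$az(a)=\int_0^1\frac{a}{1-t+ta}\,\mathrm dt.$$

The latter function is strictly concave, and its derivative decreases from $\infty$ to $0$. This proves existence, uniqueness and continuity of $a$. It also shows that $a$ attains the infimum in (2.4).

The formula for the mean reads $a\lambda+(z-\lambda)=1$, and both summands are positive. Together with $az=z+\log a$, this gives item 1. Monotonicity of $\Phi$ is clear from (2.4). Using the same $a$ in (2.4) for $\lambda'$, and $a<1/\lambda$, completes item 2.

As $\lambda\to0$, we have $a\to\infty$, $z\to0$ and $a\lambda\to1$. Hence $\Phi(\lambda)\sim e\lambda$. If $\lambda\ge1$, then $a<1$ and $az\le1$, so $\log(1/a)=z-az\ge\lambda-1$. Since $\log\Phi(\lambda)=-a(z-\lambda)\in(-a,0)$, item 3 follows.

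Finally, $(e^{-t}\psi)'=e^{-t}(1-a\psi)$ and $\psi(z)=1/a$. This gives item 4. □

## B Proofs of claims

### B.1 Proof of Proposition 2.2

Let $H$ be the network $\mathcal G$ with all biases set to zero. Then $H$ is continuous and 1-homogeneous, and $\mathcal G-H$ is bounded. For every continuous 1-homogeneous $h:[0,\infty)^N\to[0,\infty)$,

$$t\,\mathbb P(h(Z)>t)\to\sum_{j\in[N]}h(e_j).$$

This is [FF21, Theorem 4.4] for independent margins; see [GGP, Theorem 2.8 and Example 2.6].

Taking $h=H_i$ gives $t\,\mathbb P(\mathcal G_i(Z)>t)\to c_i:=\sum_jH_i(e_j)$. If $\mathcal G$ is tail-preserving, then $c_i>0$. For $x>0$, $\eta\in(0,1)$ and large $t$, the event $\{1-F_i(\mathcal G_i(Z))\le x_i/t\}$ therefore lies between the two events $\{x_iH_i(Z)/c_i>(1\pm\eta)t\}$. Taking $h=\max_ix_iH_i/c_i$ and letting $\eta\to0$ gives (2.2), with $w_i^{(j)}=H_i(e_j)/c_i$.

Conversely, given (2.2), take one layer with zero bias and columns $w^{(j)}$. Its output has continuous margins and the required stdf.

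Lastly, in a one-layer network, a zero row or a row with a negative entry creates an atom in the corresponding margin. Continuity thus forces every row to be nonnegative and nonzero, so every $c_i$ is positive. □

### B.2 Tools for the upper bounds

Given $w^{(1)},\dots,w^{(n)}\in[0,1]^d$, write

$$v(x)=\big(K(x,w^{(j)})\big)_{j\in[n]},\qquad x\in\mathbb X.$$

A *coloring* is a vector $\chi\in[-1,1]^n$ with at least $n/2$ coordinates in $\{-1,1\}$ and with $\sum_j\chi_jw^{(j)}=0$. Its *error* is $\sup_{x\in\mathbb X}|\chi\cdot v(x)|$. Let $\operatorname{disc}(n)$ be the supremum, over all families of $n$ vectors, of the smallest error of a coloring.

**Lemma B.1.** *If $\operatorname{disc}(n)/n\le\delta\,(N/n)^{1/4}$ for all $n\ge N/2$, then $\mathcal E(d,N)\le Cd\,\delta$.*

*Proof.* Partition the simplex into finitely many cells $E$ of small diameter, and use the vectors $d\int_E\omega\,\Lambda(\mathrm d\omega)$. This approximates (2.1) arbitrarily well by a finite sum of the form (2.2). We may therefore start from such a sum.

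Suppose it has $k>N$ nonzero vectors, and put $n=\lceil k/2\rceil$. The sup norms of the vectors add up to at most $d$. Hence the $n$ smallest have sup norm at most $d/(k-n+1)\le d/n$.

Multiply these $n$ vectors by $n/d$ and take a best coloring $\chi$. Replacing $\chi$ by $-\chi$ if needed, at least $n/4$ of its coordinates equal $-1$. Replace each of the $n$ original vectors $w^{(j)}$ by $(1+\chi_j)w^{(j)}$.

The vectors remain nonnegative with sum $\mathbf 1$, and at most $7k/8$ of them are nonzero. On $\mathbb X$, the stdf changes by at most

$$d\operatorname{disc}(n)/n\le d\,\delta\,(2N/k)^{1/4}.$$

Repeat until $k\le N$. Read from the last step backwards, these errors are dominated by a geometric series with sum at most $Cd\,\delta$. □

**Lemma B.2.** *Let $n\ge100d$. Suppose that $v=v_0+v_1+v_2$, where $v_0$ takes its values in a subspace of dimension at most $n/100$.*

1. *If $\gamma_2(v_1)\le\delta$, $\ \sup_x\|v_2(x)\|_2\le\delta$ and $\delta\ge1/n$, then some coloring has error at most $C\delta\sqrt{d\log n}$.*
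2. *Suppose that $v_2=0$ and $v_1(x)_j=\langle f(x),g_j\rangle$, with $\|g_j\|\le1$ and $\|f(x)\|\le\delta$. Suppose also that, for some $\alpha\in(0,1]$,*
$$\|f(x)-f(y)\|\le\delta\big(n^{1/(d-1)}\|x-y\|_\infty\big)^\alpha.$$
*Then some coloring has error at most $C\delta\alpha^{-3/2}\sqrt d$.*

*Proof.* In both cases, $v_1(x)_j=\langle f(x),g_j\rangle$ with $\|g_j\|\le1$ and $\|f(x)\|\le2\delta$. The operator $f\mapsto(\langle f,g_j\rangle)_j$ has squared Hilbert–Schmidt norm at most $n$. So at most $n/100$ of its singular values exceed $10$.

Let $U\subset\mathbb R^n$ be spanned by the corresponding singular vectors, the values of $v_0$, and the $d$ vectors $(w_i^{(j)})_{j\in[n]}$. Then $\dim U\le3n/100$. The projection $r(x)$ of $v(x)$ onto $U^\perp$ satisfies

$$\|r(x)\|_2\le21\delta,\qquad\|r(x)-r(y)\|_2\le21\delta\,(m\|x-y\|_\infty)^\alpha.$$

In case 2, we take $m=n^{1/(d-1)}$. In case 1, we take $m=n^2$ and $\alpha=1$, and use $\|v(x)-v(y)\|_2\le\sqrt n\|x-y\|_\infty$.

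The set $\mathbb X$ is a union of $d$ unit cubes of dimension $d-1$. For $l\ge0$, it therefore has a $2^{-l}/m$-net $\mathbb X_l$ with at most $2^{(l+1)d}m^{d-1}$ points. Put

$$t_l=4\big((l+1)d+\log_+(m^{d-1}/n)+4\big)^{1/2}.$$

Apply Theorem A.1 to the following vectors:

- a basis of $U$, with threshold $0$;
- the vectors $r(x)$ for $x\in\mathbb X_0$, with threshold $t_0$;
- for $l\ge1$, the vectors $r(x)-r(x')$ with threshold $t_l$, where $x\in\mathbb X_l$ and $x'$ is a nearest point of $\mathbb X_{l-1}$.

The hypothesis holds because

$$\frac{3n}{100}+ne^{-4}\sum_{l\ge0}(2/e)^{(l+1)d}\le\frac n{16}.$$

The resulting $\chi$ is orthogonal to $U$. Hence it is a coloring, and $\chi\cdot v=\chi\cdot r$. By telescoping and continuity, its error is at most

$$C\delta\sum_{l\ge0}t_l2^{-l\alpha}\le C\delta\alpha^{-3/2}\big(d+\log_+(m^{d-1}/n)\big)^{1/2}.$$

This proves both claims. □

### B.3 Tools for the lower bounds

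In this subsection, $p=d-1$. For an integer $m\ge1$, let $M=m^p$ and

$$T=T_m^{\otimes p}=(\mathbb I\{s\le t\})_{s,t\in[m]^p}.$$

**Lemma B.3.** *Let $B$ be a $k\times k$ submatrix of $T$. If $N\le M$ and $12\,dN\log(eM/N)\le n\le k$, then*

$$\mathcal E(d,N)\ge\frac{\sigma_n(B)}{240\,mk}.$$

*Proof.* Let $q=2^{1/m}$. For a function $\ell$, define $D\ell\in\mathbb R^M$ by

$$(D\ell)_s=\frac{\ell(q^{s},q)-\ell(q^{s},1)}{q-1},\qquad s\in[m]^p.$$

The evaluation points have sup norm at most $2$, and $q-1\ge(\log2)/m$. For stdfs $\ell,\ell'$, it follows that

$$\|D\ell-D\ell'\|_\infty\le6m\sup_{\mathbb X}|\ell-\ell'|.$$

For a single vector $w\ge0$,

$$\big(DK(\cdot,w)\big)_s=\frac1{q-1}\int_{w_d}^{qw_d}\mathbb I\{q^{s_i}w_i\le y\text{ for all }i\in[p]\}\,\mathrm dy.$$

For fixed $y$, the integrand, as a function of $s$, is zero or a column of $T$. For each $i$, the interval $(w_d,qw_d)$ contains at most one of the numbers $qw_i,\dots,q^mw_i$. Thus $DK(\cdot,w)$ is a combination of at most $d$ columns of $T$. It equals column $t$ when $w=(q^{-t},1)$, and column $m\mathbf 1$ when $w=e_d$. It vanishes when $w=e_i$ with $i\le p$.

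Put $\sigma=\sigma_n(B)$, and suppose for a contradiction that $\mathcal E(d,N)<\sigma/(240mk)$. The singular value decomposition gives a contraction $Q:\mathbb R^k\to\mathbb R^n$ such that $P=QB/\sigma$ has orthonormal rows. By the Cauchy–Binet formula, some set $S$ of $n$ columns satisfies

$$|\det P_S|^2\ge\binom kn^{-1}\ge\Big(\frac n{ek}\Big)^n.$$

So the set $Y=P_S([0,1/n]^S)$ has volume at least $(ekn)^{-n/2}$. It lies in the centered Euclidean ball of radius $n^{-1/2}$.

For $\mu\in[0,1/n]^S$, consider the stdf

$$\ell_\mu=\sum_{t\in S}\mu_tK\big(\cdot,(q^{-t},1)\big)+\sum_{i\in[d]}c_iK(\cdot,e_i),$$

where the $c_i\ge0$ are fixed by the constraint in (2.2). Approximate $\ell_\mu$ by an element of $\mathcal L_{d,N}$ and apply $D$. We obtain

$$\|T\mu-T\mu'\|_\infty\le\frac{\sigma}{40k}$$

for some $\mu'\in\mathbb R^M$ with at most $r=dN+1$ nonzero coordinates.

Now keep only the rows of $B$ and apply $Q/\sigma$. Every point of $Y$ is then within distance $\delta=1/(40\sqrt k)$ of one of $\binom Mr$ fixed subspaces of dimension at most $r$.

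In each subspace, the centered ball of radius $n^{-1/2}$ has a $\delta$-net with at most $(1+80\sqrt{k/n})^r$ points. Hence $Y$ is covered by at most

$$(eM/N)^r\big(81\sqrt{M/N}\big)^r\le(eM/N)^{6r}\le e^n$$

balls of radius $2\delta$. Each has volume at most $(2\delta\sqrt{2\pi e/n})^n$. Comparing volumes gives $1\le e^2\sqrt{2\pi}/20$, which is false. □

**Proposition B.4.** *Let $N\ge e^{2p}$. There is $\lambda\ge1/d$ such that*

$$\log N\le p\big(d\lambda+\log(ed\min(1,\lambda))\big) \tag{B.1}$$

*and*

$$\mathcal E(d,N)\ge d^{-C}\big(d\,\Phi(\lambda)/\pi\big)^dN^{-d/(d-1)}. \tag{B.2}$$

*Proof.* For $\lambda\ge1/d$, take $a,z,\varphi$ from Lemma A.4, so that $a\le d$. Put

$$\rho=pd\lambda,\qquad m=\lceil e^{dz}\rceil,\qquad V=\frac da\,e^{(a-1)\lambda}.$$

Let $Y_1,\dots,Y_p$ be independent with density $\varphi$. The differential entropy of $Y_1$ is $\log(V/d)$. It is at least $-\log\max\varphi\ge-\log d$. On the other hand, a nonnegative variable with mean $y$ has entropy at most $1+\log y$. Applying this to $Y_1$ and to $z-Y_1$ gives

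$$1\le V\le ed\min(1,\lambda). \tag{B.3}$$

Let $n$ be the number of $(k_1,\dots,k_p)\in[m]^p$ with $\prod_ik_i\le e^\rho$. By Theorem A.2(2),

$$\sigma_n(T)\ge M\pi^{-p}e^{-\rho}. \tag{B.4}$$

To bound $n$ from below, consider

$$\Omega=\Big\{u\in[0,dz]^p:\ \rho-1\le\sum_iu_i\le\rho\Big\}.$$

Taking integer parts shows that $n\ge\operatorname{vol}(\exp\Omega)\ge e^{\rho-1}\operatorname{vol}\Omega$.

Since $\varphi(z)=1$, Theorem A.3 gives $\operatorname{Var}Y_1\le1$. The variable $d\sum_iY_i$ is therefore log-concave with mean $\rho$ and variance at most $d^3$. By Theorem A.3 again, the vector $(dY_i)_{i\in[p]}$ lies in $\Omega$ with probability at least $cd^{-3/2}$. Its density on $\Omega$ is at most $eV^{-p}$, because $|a-1|\le d$. Consequently,

$$n\ge d^{-C_1}e^\rho V^p$$

for an absolute constant $C_1$.

Let $C_2$ be a large absolute constant. The quantity $d^{-C_2}e^\rho V^p$ is continuous in $\lambda$. By (B.3), it is at most $e^{2p}$ at $\lambda=1/d$ and tends to infinity with $\lambda$. Choose $\lambda$ so that it equals $N$. Then (B.1) follows from (B.3).

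Since $z-\lambda<1$ and $V\ge1$, we have

$$\log(eM/N)\le d^2+C_2\log d,\qquad M\ge n\ge d^{C_2-C_1}N.$$

For $C_2$ large enough, Lemma B.3 thus applies to $B=T$ for every $d\ge2$. With (B.4), it gives $\mathcal E(d,N)\ge c\,\pi^{-p}e^{-\rho-dz}$. Multiplying by $N^{d/p}\ge d^{-2C_2}e^{d^2\lambda}V^d$ yields

$$N^{d/p}\,\mathcal E(d,N)\ge d^{-C}\big(Ve^{\lambda-z}/\pi\big)^d.$$

Finally, $Ve^{\lambda-z}=d\,\Phi(\lambda)$ by Lemma A.4(1). □

### B.4 Proof of Theorem 2.3

**Lower bound.** Let $N\ge d^{d^2}$, which exceeds $e^{2(d-1)}$. Then (B.1) gives $\lambda\ge\log d-1$. For $d\ge8$, Lemma A.4(3) yields $\Phi(\lambda)^d\ge e^{-e^2}$. For $d\le7$, we have $\Phi(\lambda)^d\ge\Phi(1/7)^7$. The claim follows from (B.2).

**Upper bound.** We expand $K$ in products of bounded functions and estimate the coefficients. All frequencies lie on a hyperplane, which prevents logarithmic losses. A similar mechanism underlies energy-norm sparse grids [BG04].

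*Step 1: a Mellin integral.* By inclusion–exclusion,

$$K(x,w)=\sum_{i\in[d]}x_iw_i+\sum_{I\subset[d],\ |I|\ge2}(-1)^{|I|+1}\min_{i\in I}x_iw_i.$$

Fix $I$ with $|I|=k\ge2$, and relabel it as $[k]$. For $\xi\in\mathbb R^{k-1}$, put

$$\xi_k=-\sum_{i<k}\xi_i,\qquad\zeta_i=\frac1k+\mathrm i\xi_i,\qquad\rho(\xi)=\max_{i\le k}|\zeta_i|.$$

Write $y^\zeta=\prod_{i\le k}y_i^{\zeta_i}$, with value $0$ if some $y_i=0$. We claim that

$$\min_{i\le k}y_i=\frac1{(2\pi)^{k-1}}\int_{\mathbb R^{k-1}}\frac{y^\zeta}{\zeta_1\cdots\zeta_k}\,\mathrm d\xi. \tag{B.5}$$

Any $k-1$ of the $\xi_i$ may serve as coordinates, with Jacobian of modulus $1$. Where $|\zeta_k|$ is largest, $\prod_{i\le k}|\zeta_i|^{-1}\le\prod_{i<k}|\zeta_i|^{-k/(k-1)}$. So the integral converges absolutely.

For $y>0$, homogeneity reduces (B.5) to the case $y_k=1$. It then follows by Fourier inversion, in the variables $\log y_i$, from

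$$\int_{(0,\infty)^{k-1}}\min(y_1,\dots,y_{k-1},1)\prod_{i<k}y_i^{-\zeta_i-1}\,\mathrm dy=\int_0^1\prod_{i<k}\frac{t^{-\zeta_i}}{\zeta_i}\,\mathrm dt=\frac1{\zeta_1\cdots\zeta_k}.$$

*Step 2: a series.* Tile $\mathbb R^{k-1}$ by cubes $Q$ of side $h=d^{-5}/16$. Let $\xi^Q$ be a corner of $Q$, and let $\zeta^Q$ be the corresponding value of $\zeta$. Put

$$c_Q=(2\pi)^{1-k}\int_Q\prod_{i\le k}|\zeta_i|^{-1}\,\mathrm d\xi.$$

For $w\in(0,1]^k$ and $u_i=\log(w_i/w_k)$, we have $w^\zeta=w^{\zeta^Q}e^{\mathrm i(\xi-\xi^Q)\cdot u}$. Insert this into (B.5) with $y=xw$, and expand the exponential on each cube.

The terms are indexed by $\omega=(I,Q,i_1,\dots,i_j)$, with $j\ge0$ and $i_l\in[k-1]$. We obtain

$$K(x,w)=\sum_{i\in[d]}x_iw_i+\sum_\omega c_\omega f_\omega(x)g_\omega(w),\qquad x,w\in[0,1]^d, \tag{B.6}$$

where

$$c_\omega=c_Q(dh)^j,\qquad g_\omega(w)=w^{\zeta^Q}\,\frac{u_{i_1}\cdots u_{i_j}}{j!\,d^j},$$

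$$f_\omega(x)=\frac{(-1)^{k+1}\mathrm i^j}{(2\pi)^{k-1}c_Q}\int_Q\frac{x^\zeta}{\zeta_1\cdots\zeta_k}\prod_{l\le j}\frac{\xi_{i_l}-\xi^Q_{i_l}}h\,\mathrm d\xi.$$

We set $g_\omega(w)=0$ if $w_i=0$ for some $i\in I$.

Clearly $|f_\omega|\le1$. With $S=\sum_{i\le k}\log(1/w_i)$, we also have $|g_\omega|\le e^{-S/d}(S/d)^j/j!\le1$. Since $d^2h<1$, the series converges absolutely.

Put $\rho_\omega=\sup_Q\rho$ and $\alpha=1/(4d)$. Then

$$|f_\omega(x)-f_\omega(y)|\le4d\,(\rho_\omega\|x-y\|_\infty)^\alpha. \tag{B.7}$$

To see this, take scalars $0\le y<x\le1$ and $\operatorname{Re}\zeta\ge1/d$, and put $t=1-y/x$. We have

$$|1-(1-t)^\zeta|\le\min\Big(2,\ |\zeta|\int_{1-t}^1s^{1/d-1}\,\mathrm ds\Big)\le\min(2,d|\zeta|t)\le4(|\zeta|t)^\alpha.$$

Multiplying by $|x^\zeta|\le x^\alpha$ gives $|x^\zeta-y^\zeta|\le4(|\zeta|(x-y))^\alpha$. Changing one coordinate at a time proves (B.7).

*Step 3: the coefficients.* Let $s$ be either of the numbers $s_\pm=1-1/d\pm1/d^2$. Then

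$$\tfrac14\le s<1,\qquad(d-1)(1-s)\le1,\qquad(1-s)^{-(k-1)}\le e\,d^{k-1}.$$

We show that, for all $r>0$,

$$\sum_{\omega:\ r<\rho_\omega\le2r}c_\omega^s\le d^C(d/\pi)^d\,r^{d-1-ds}. \tag{B.8}$$

We may assume $2r\ge1/d$, since otherwise the sum is empty. For fixed $I$ and $Q$, summing over $j$ and $i_1,\dots,i_j$ gives at most

$$c_Q^s\sum_{j\ge0}\big(d(dh)^{1/4}\big)^j=2c_Q^s.$$

Since $|\zeta_i|\ge1/d$, the oscillations of the functions $\log|\zeta_i|$ on $Q$ add up to at most $2d^2h$. So $\rho$ and $\prod_i|\zeta_i|$ vary on $Q$ by a factor at most $2$. Using $(k-1)(1-s)\le1$, we get

$$c_Q^s\le\frac{4\pi}h\,(2\pi)^{1-k}\int_Q\prod_{i\le k}|\zeta_i|^{-s}\,\mathrm d\xi.$$

The cubes occurring in (B.8) lie in $\{r/2\le\rho\le2r\}$. Split this set according to the index of the largest $|\zeta_i|$, and use the other $\xi_i$ as coordinates. The integral of $\prod_i|\zeta_i|^{-s}$ over the set is then at most

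$$k\,(r/2)^{-s}\Big(\frac{2(2r)^{1-s}}{1-s}\Big)^{k-1}\le4e\,d^2(2d)^{k-1}r^{d-1-ds}.$$

Here we used $(2r)^{-(d-k)(1-s)}\le d$. Summing over $I$ proves (B.8), because

$$\sum_k\binom dk(d/\pi)^{k-1}\le\frac\pi d\,(1+d/\pi)^d\le C(d/\pi)^d.$$

Now let $m\ge1$. Apply (B.8) with $r=2^lm$ for $l\in\mathbb Z$, using $s_-$ when $l<0$ and $s_+$ when $l\ge0$. Since $\min(1,y)\le y^s$ and $d-1-ds_\pm=\mp1/d$, we find

$$\sum_\omega\min(1,m^dc_\omega)\max(1,\rho_\omega/m)^{2\alpha}\le d^C(d/\pi)^dm^{d-1}\sum_{l\in\mathbb Z}2^{-|l|/(2d)}\le A\,m^{d-1}. \tag{B.9}$$

Here $A=d^{C_3}(d/\pi)^d$, where the absolute constant $C_3$ is also large enough that $A\ge d$.

*Step 4: the coloring.* Let $n\ge400A$, and define $m\ge1$ by $Am^{d-1}=n/400$. By (B.9), at most $n/400$ indices satisfy $c_\omega>m^{-d}$.

Take real parts in (B.6). Let $v_0$ consist of these terms and of $\sum_ix_iw_i$. Its values lie in a real subspace of dimension at most $n/200+d\le n/100$.

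Put $\delta_0=nm^{-d}$. Over the remaining indices, define

$$f(x)=\big(\sqrt{\delta_0c_\omega}\,f_\omega(x)\big)_\omega,\qquad g_j=\big(\sqrt{c_\omega/\delta_0}\ \overline{g_\omega(w^{(j)})}\big)_\omega.$$

We regard complex $\ell^2$ as a real Hilbert space, so that $v(x)_j-v_0(x)_j=\langle f(x),g_j\rangle$. By (B.7) and (B.9),

$$\|g_j\|\le1,\qquad\|f(x)\|\le\delta_0,\qquad\|f(x)-f(y)\|\le4d\,\delta_0(m\|x-y\|_\infty)^\alpha.$$

As $m\le n^{1/(d-1)}$, Lemma B.2(2) gives $\operatorname{disc}(n)\le Cd^3\delta_0$. Since $(400A)^{1/(d-1)}\le d^C$, this reads

$$\operatorname{disc}(n)/n\le d^C(d/\pi)^dn^{-d/(d-1)}\qquad\text{for }n\ge400A. \tag{B.10}$$

Lemma B.1 now gives the upper bound for $N\ge800A$. For smaller $N$, it follows from $\mathcal E(d,N)\le d\le d\,(800A/N)^{d/(d-1)}$. ■

### B.5 Proof of Theorem 2.4

**Lower bound.** Put $\lambda_N=(\log N)/d^2$, and take $\lambda$ from Proposition B.4. By (B.1),

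$$d\lambda_N\le d\lambda+\log(ed\lambda).$$

Hence $\lambda_N\le(1+\varepsilon/2)\lambda$ once $d\lambda_N$ is large enough. Lemma A.4(2) then gives $\Phi(\lambda)\ge e^{-\varepsilon/2}\Phi(\lambda_N)$. For large $d$, the claim follows from (B.2).

**Upper bound.** For smaller $n$, we replace the Mellin expansion by a decomposition adapted to the atoms. It is a range tree [Ben80] with a large branching number.

**Lemma B.5.** *Fix $\bar\lambda\ge1$ and $\eta\in(0,1/2)$. If $d$ and $(\log n)/d$ are large enough in terms of $\bar\lambda$ and $\eta$, and if $\log n\le\bar\lambda d^2$, then*

$$\operatorname{disc}(n)/n\le e^{5\eta\bar\lambda d}\,\Psi_d(n).$$

*Proof.* Put $L=\log n$ and $\lambda=L/d^2$, and take $a,z,\psi$ from Lemma A.4. By Theorem A.2(3), we can fix an integer $b=b(\eta)$ with

$$\log b\ge10/\eta,\qquad\tau:=\gamma_2(T_{2b})\le e^\eta(\log b)/\pi.$$

*Step 1: smoothing along the diagonal.* Replace every coordinate of $x$ and of each $w^{(l)}$, $l\in[n]$, by its maximum with $n^{-2}$. This changes $v(x)$ by at most $n^{-3/2}$ in Euclidean norm. We put this change into $v_2$ and work with the modified vectors.

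Define two kinds of measures:

- $\mu_x$ is the image of $e^{-r}\mathrm dr$ on $[0,1]$ under $r\mapsto\log x+r\mathbf 1$;
- $\nu_l$ is the image of $e^{r}\mathrm dr$ on $[-4L,1]$ under $r\mapsto-\log w^{(l)}+r\mathbf 1$.

They are supported in $R_0=[-4L,4L]^d$. Their masses and their marginal densities are at most $e$. With $y=\log K(x,w^{(l)})\in[-4L,0]$, we compute

$$\iint\mathbb I\{s<t\}\,\mu_x(\mathrm ds)\,\nu_l(\mathrm dt)=\int_0^1e^{-r}(e-e^{y+r})\,\mathrm dr=e-1-K(x,w^{(l)}). \tag{B.11}$$

Put $\bar\nu=n^{-1}\sum_l\nu_l$. Boundaries of boxes are null for all these measures, and we ignore them.

*Step 2: the decomposition.* For each box $R$ and direction $i$, fix a *split* of $R$ into at most $2b$ consecutive slabs along that direction. We require each slab to have at most a fraction $1/b$ of the $i$th side length of $R$ and of $\bar\nu(R)$. Such a split is obtained by superposing $b-1$ equally spaced cuts and $b-1$ quantile cuts.

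For $j\in\mathbb N_0^d$, write $|j|=\sum_ij_i$. Starting from $R_0$, split all cells $j_1$ times in direction $1$, then $j_2$ times in direction $2$, and so on. Call the resulting partition $\mathcal P_j$. It has at most $(2b)^{|j|}$ cells. Each cell has $\bar\nu$-mass at most $eb^{-|j|}$, and its $i$th side has length at most $8Lb^{-j_i}$.

Split the cell of $\mathcal P_{(j_1,\dots,j_i,0,\dots,0)}$ containing $s$ once more in direction $i$. Let $q_{j,i}(s)\in[2b]$ be the position of the slab containing $s$. If $s_i\ne t_i$ for all $i$, then

$$\mathbb I\{s<t\}=\sum_{j\in\mathbb N_0^d}\ \sum_{R\in\mathcal P_j}\mathbb I\{s,t\in R\}\prod_{i\in[d]}\mathbb I\{q_{j,i}(s)<q_{j,i}(t)\}. \tag{B.12}$$

Indeed, exactly one $j$ has the property that $s,t$ share a cell of $\mathcal P_j$ and $q_{j,i}(s)\ne q_{j,i}(t)$ for all $i$. Its entries are found successively: $j_i$ is the last level in direction $i$ at which the two points share a cell. For this $j$, the labels are ordered in the same way as the coordinates.

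Let $K_j(x)\in\mathbb R^n$ have as $l$th entry the integral of the $j$th term of (B.12) against $\mu_x\otimes\nu_l$. By (B.11), the modified $v$ equals $(e-1)\mathbf 1-\sum_jK_j$. We need three estimates.

(a) The values of $K_j$ lie in a subspace of dimension at most $(2b)^{|j|+d}$. This is because the $j$th term depends on $t$ only through its cell and its $d$ labels.

(b) We have
$$\|K_j(x)\|_2\le\|K_j(x)\|_1\le n\sum_{R\in\mathcal P_j}\mu_x(R)\bar\nu(R)\le e^2nb^{-|j|}.$$

(c) We have $\gamma_2(K_j)\le8e^2L\,\tau^d\,b^{-\max_ij_i}$.

To prove (c), take tensor products to write the product in (B.12) as $\langle\phi(s),\phi'(t)\rangle$, with $\|\phi\|,\|\phi'\|\le\tau^{d/2}$. Then $K_j(x)_l$ is the inner product of $(\int_R\phi\,\mathrm d\mu_x)_R$ and $(\int_R\phi'\,\mathrm d\nu_l)_R$. If $\mu$ is either $\mu_x$ or $\nu_l$, the bound on the marginal densities gives

$$\sum_R\mu(R)^2\le e\max_R\mu(R)\le8e^2L\,b^{-\max_ij_i}.$$

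This proves (c).

*Step 3: coarse and fine terms.* Let $v_0$ consist of the constant term and the terms with $|j|\le J:=(1-\eta)L/\log b$. There are at most $2^{J+d}$ such indices. By (a), the dimension needed is at most

$$1+(4b)^{J+d}\le1+(4b)^dn^{1-\eta/2}\le n/100.$$

Add to $v_2$ the terms with $|j|\ge J':=(1+\eta)L/\log b$. Since $\sum_j2^{-|j|}=2^d$, estimate (b) gives

$$\|v_2(x)\|_2\le n^{-3/2}+e^2n\,2^d(b/2)^{-J'}\le n^{-3/2}+e^22^dn^{-\eta/2}\le n^{-1/(d-1)}.$$

Both displays hold when $d$ and $L/d$ are large enough.

*Step 4: the remaining terms.* Let $v_1$ consist of the terms with $J<|j|<J'$. Associate with each such $j$ the cube $\frac{\log b}d(j+[0,1)^d)$. These cubes are disjoint. For $y$ in the cube of $j$,

$$b^{-\max_ij_i}\le b\,e^{-d\max_iy_i},\qquad\Big|\sum_iy_i-d\lambda\Big|\le\eta d\lambda+\log b\le2\eta d\lambda.$$

Moreover, $|a-1|\lambda\le\bar\lambda$ by Lemma A.4(1). Therefore

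$$\sum_{J<|j|<J'}b^{-\max_ij_i}\le b\,e^{2\eta\bar\lambda d+(a-1)d\lambda}\Big(\frac d{\log b}\Big)^d\int_{[0,\infty)^d}e^{-d\max_iy_i-(a-1)\sum_iy_i}\,\mathrm dy.$$

The integral equals $d\int_0^\infty(e^{-t}\psi(t))^d\,\mathrm dt$. Since $\int_0^\infty e^{-t}\psi(t)\,\mathrm dt=1/a$, Lemma A.4(4) bounds it by $d\,e^z(e^{-z}/a)^d$.

We now combine this with (c) and $\Phi(\lambda)=e^{a\lambda-z}/a$. We also use $z\le\bar\lambda+1$, $L\le\bar\lambda d^2$ and $e^{-d\lambda}\le e^{2\bar\lambda}n^{-1/(d-1)}$. For large $d$, we obtain

$$\gamma_2(v_1)\le\delta:=e^{4\eta\bar\lambda d}\big(d\,\Phi(\lambda)/\pi\big)^dn^{-1/(d-1)}.$$

By Lemma A.4(3), $d\,\Phi(\lambda)\ge c\min(d,L/d)\ge\pi$. Hence $\delta\ge n^{-1/(d-1)}$, and Lemma B.2(1) applies. It gives $\operatorname{disc}(n)\le C\delta\sqrt{dL}\le e^{\eta d}\delta$. □

We complete the proof of the theorem. Choose $\bar\lambda\ge1$ with $e^{1-\bar\lambda}\le\varepsilon/4$, and then $\eta$ with $5\eta\bar\lambda\le\varepsilon/2$. When $d$ and $(\log n)/d$ are large,

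$$\operatorname{disc}(n)/n\le e^{\varepsilon d/2}\,\Psi_d(n).$$

For $\log n\le\bar\lambda d^2$, this is Lemma B.5. For larger $n$, it follows from (B.10) and Lemma A.4(3); note that $400A\le e^{d^2}$ for large $d$.

By Lemma A.4(2),

$$\Psi_d(n)\le(N/n)^{1-d/\log N}\,\Psi_d(N)\quad(n\ge N),\qquad\Psi_d(n)\le4\Psi_d(N)\quad(N/2\le n\le N).$$

Lemma B.1 thus gives $\mathcal E(d,N)\le Cd\,e^{\varepsilon d/2}\Psi_d(N)\le e^{\varepsilon d}\Psi_d(N)$. ■

### B.6 Proof of Theorem 2.6

Call a matrix *$\beta$-admissible* if it occurs in the supremum defining $\kappa(\beta)$.

**Step 1: continuity and positivity.** Kronecker products of dominance matrices are dominance matrices, and their dimensions add. Every identity matrix is a dominance matrix of dimension $2$: take $s^{(i)}=t^{(i)}=(i,-i)$. Hence $\kappa\ge0$. Hadamard's inequality gives $\kappa\le1/2$, and $\kappa$ is nonincreasing by definition.

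Every $k\times k$ zero–one matrix is a dominance matrix of dimension $k$: take $s^{(i)}=e_i$, and let $t^{(j)}$ be the $j$th column. A Hadamard matrix of order $k+1$ yields a zero–one matrix with determinant $\pm2^{-k}(k+1)^{(k+1)/2}$. Thus $\kappa(0)=1/2$. Each $0$-admissible matrix is $\beta$-admissible for some $\beta>0$, so $\kappa$ is continuous at $0$.

Let $B$ be any $k\times k$ dominance matrix of dimension $p$. Take its Kronecker product with the identity of order $\lceil e^{\beta(p+2)}/k\rceil$. The definition of $\kappa$ then gives

$$|\det B|^{1/k}\le\big(2\max(k,e^{\beta(p+2)})\big)^{\kappa(\beta)}. \tag{B.13}$$

The cases $k=1$ and $\det B=0$ are trivial.

Let $0<\beta'<\beta$, and let $B$ be $\beta'$-admissible. Apply (B.13) to $B^{\otimes t}$ and let $t\to\infty$. This yields $\beta'\kappa(\beta')\le\beta\kappa(\beta)$. Together with monotonicity and $\kappa(0+)=1/2$, it shows that $\kappa$ is continuous and positive on $[0,\infty)$.

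**Step 2: the strict upper bound on $\kappa$.** Let $\mathcal T$ be one of the truncations in Theorem A.2(4). For $0<\theta\le1/2$, put

$$\mathcal T_\zeta=\mathrm{Id}-\frac{2\theta}{\zeta+\theta}(\mathrm{Id}-\mathcal T),\qquad0\le\operatorname{Re}\zeta\le1.$$

This map multiplies each entry by $1$ or by $(\zeta-\theta)/(\zeta+\theta)$. It is therefore an isometry of $S_2$ when $\operatorname{Re}\zeta=0$. When $\operatorname{Re}\zeta=1$, its norm on $S_{4/3}$ is at most $1+C\theta$.

Since $\mathcal T_\theta=\mathcal T$, interpolation shows that $\mathcal T$ has norm at most $e^{C\theta^2}$ on $S_r$, where $1/r=1/2+\theta/4$.

A $k\times k$ dominance matrix $B$ of dimension $p$ is obtained by applying $p$ such truncations to the all-ones matrix, whose Schatten norms equal $k$. By the arithmetic–geometric mean inequality,

$$|\det B|^{1/k}\le k^{-1/r}\|B\|_{S_r}\le k^{1/2-\theta/4}e^{Cp\theta^2}.$$

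Hence $\kappa(\beta)\le1/2-\theta/4+C\theta^2/\beta$. Choosing $\theta=\min(1/2,\beta/(8C))$ gives the stated bound.

**Step 3: the upper bound on $\mathcal E$ for $\beta<\infty$.** Let $n\ge N/2$ and $w^{(1)},\dots,w^{(n)}\in[0,1]^d$. As $y$ ranges over $[0,\infty)^d$, the vector $(\mathbb I\{y\,w^{(j)}\le\mathbf 1\})_{j\in[n]}$ takes finitely many values. These are the rows of a dominance matrix of dimension $d$: take $t^{(j)}=1/w^{(j)}$, with $1/0$ replaced by a large number.

The identity

$$1-K(x,w)=\int_0^1\mathbb I\{(x/r)\,w\le\mathbf 1\}\,\mathrm dr$$

shows that $\mathbf 1-v(x)$ is a convex combination of these rows. By Theorem A.2(1) and (B.13),

$$\gamma_2(v-\mathbf 1)\le C\log n\,\big(2\max(n,e^{\beta(d+2)})\big)^{\kappa(\beta)}.$$

We have $d=N^{o(1)}$ and $e^{\beta(d+2)}\le N^{1+o(1)}$. So Lemma B.2(1) gives, uniformly in $n\ge N/2$,

$$\operatorname{disc}(n)/n\le N^{o(1)}(\log n)^{3/2}n^{\kappa(\beta)-1}\le N^{\kappa(\beta)-1+o(1)}(N/n)^{1/4}.$$

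The last inequality uses $\kappa\le1/2$. Lemma B.1 now gives $\mathcal E(d,N)\le N^{-1+\kappa(\beta)+o(1)}$.

**Step 4: the lower bound on $\mathcal E$ for $\beta<\infty$.** Fix $\beta'>\beta$ and a $\beta'$-admissible matrix $B$, of order $k$ and dimension $p$. In each coordinate, replace the values of the defining points by their ranks. The rows of $B$ are distinct, and so are its columns. Up to their order, $B$ is therefore a submatrix of $T_m^{\otimes p}$ with $m=2k$.

Let $t$ be the least integer such that $k^t\ge24\,dN\log(em^d)$. Then $k^t=N^{1+o(1)}$, and for large $d$,

$$pt\le(\beta/\beta'+o(1))\,d\le d-1.$$

Thus $B^{\otimes t}$ is a submatrix of $T_m^{\otimes(d-1)}$.

The logarithm of a uniformly chosen singular value of $B^{\otimes t}$ is a sum of $t$ i.i.d. bounded variables with mean $k^{-1}\log|\det B|$. For $n=\lceil k^t/2\rceil$, the law of large numbers gives

$$\sigma_n(B^{\otimes t})=|\det B|^{t/k}e^{o(t)}.$$

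Lemma B.3 then yields

$$\liminf\frac{\log\mathcal E(d,N)}{\log N}\ge-1+\frac{\log|\det B|}{k\log k}.$$

Take the supremum over $B$, let $\beta'\downarrow\beta$, and use the continuity of $\kappa$.

**Step 5: large $\beta$.** Suppose $(\log N)/d\to\infty$. By Lemma A.4(3), eventually

$$0\le d\log\Big(\frac d\pi\,\Phi\Big(\frac{\log N}{d^2}\Big)\Big)\le d\log\frac{C\log N}d=o(\log N).$$

Theorem 2.4 therefore gives $\mathcal E(d,N)=N^{-1+o(1)}$. This is the case $\beta=\infty$.

Finally, let $\varepsilon>0$, take $d_0$ from Theorem 2.4, and fix $\beta\ge d_0$. Put $N=\lceil e^{\beta d}\rceil$ and let $d\to\infty$. By Steps 3 and 4 and Lemma A.4(3),

$$\frac1d\log\big(N^{d/(d-1)}\mathcal E(d,N)\big)\to\beta\kappa(\beta),\qquad d\,\Phi\Big(\frac{\log N}{d^2}\Big)\to e\beta.$$

Theorem 2.4 now gives $|\beta\kappa(\beta)-\log(e\beta/\pi)|\le\varepsilon$. In particular, $\kappa(\beta)\to0$ as $\beta\to\infty$. ■
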